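# Efficiency Bounds for Experiments Analyzed Without Their Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider experiments in which treatment may depend arbitrarily on the covariates of the whole sample and on a small pilot, but the estimator sees only treatments and outcomes. For discrete covariates and bounded outcomes, we find the local asymptotic minimax variance for the average treatment effect over all such designs and estimators, and we give one procedure that attains it at every distribution. The bound minimizes a variance subject to an entropy constraint, because the assignments themselves can tell the analyst how to weight the observations. It is strictly below the variance of the difference in means under stratification with a common treatment rate, unless the Neyman allocation is constant. It is at most 4/3 of the optimized Hahn bound. Under an overlap condition, it equals that bound exactly when the entropy of the Neyman propensity score given treatment and outcome is at most the entropy of treatment given covariates. The results extend to multiple treatments and to a limited release of covariate information.

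## 1 Introduction

Experimenters often use baseline covariates to assign treatment and then report an estimator that ignores them. The leading case is a stratified or matched-pair experiment analyzed by a difference in means. With fine enough strata, this estimator attains the Hahn (1998) bound for a constant propensity score (Bugni, Canay and Shaikh, 2018; Bai, Romano and Shaikh, 2022). Bai, Liu, Shaikh and Tabord-Meehan (2023) describe this as efficiency by design. Cytrynbaum (2026) and Zhang, Ma and Xin (2026) pursue the same variance with many covariates and with learned balancing scores.

A constant propensity score is usually not the best one. Armstrong (2022) shows that the smallest asymptotic variance over a very large class of designs is the Hahn bound at the Neyman allocation, which varies with the covariates. The procedures that approach this variance use the covariates again at the estimation stage, either to weight or to adjust (Hahn, Hirano and Karlan, 2011; Tabord-Meehan, 2023; Cytrynbaum, 2023). This second use appears unavoidable, since unequal treatment rates confound a comparison that ignores the covariates. Is it in fact needed? If the estimator cannot see the covariates, is stratification at a common rate the best that a design can do?

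In this paper we answer both questions by deriving the efficiency bound for such estimators. A design that sees the whole covariate sample can choose among exponentially many assignment vectors with the required treatment rates, and its choice can convey weights to the analyst. We determine exactly how much precision this can buy. It improves on stratification at a common rate whenever the Neyman allocation is not constant, sometimes by a factor approaching two. An entropy inequality decides whether it recovers Armstrong's bound in full.

The main step is a bound on the Fisher information in the analyst's data, valid for every design. Conditionally on the covariates, we write an arbitrary statistic as a sum of martingale increments, one for each outcome. Apart from unit $i$'s own data, the $i$th increment depends only on the assignments, the *earlier outcomes* and the *later covariates*. This is the auxiliary variable that Gelfand and Pinsker (1980) use to bound the capacity of a channel whose states are known to the sender. Their entropy calculation then reduces the problem for $n$ units to a problem for one unit. Convex duality supplies least favorable submodels.

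Several literatures are related. Rafi (2023), Bai et al. (2023) and Li and Simchi-Levi (2026) derive efficiency bounds for dependent designs with a given propensity score or average propensity score. Like Armstrong's, their bounds allow the estimator to use the covariates. The idea that actions can carry information, subject to an entropy constraint, appears in Gossner, Hernández and Neyman (2006), Kim, Sutivong and Cover (2008) and Cuff and Zhao (2011). Our attaining design adapts standard coding arguments (Wyner and Ziv, 1976; Minero, Lim and Kim, 2015). The closest statistical work concerns estimation from compressed data (Zhang and Berger, 1988; Ahlswede and Burnashev, 1990; Han and Amari, 1998); see Remark 3.2. In that work the message does not affect which outcomes are observed, whereas here the message is the treatment.

Section 2 describes the results informally. Section 3 gives the setup and the information bound. Section 4 treats the average treatment effect, and Section 5 treats multiple treatments. Section 6 constructs the attaining procedure, and Section 7 discusses implications and limitations. All proofs are in the appendix.

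## 2 Informal Account in a Simple Case

Let treatment be binary, and let $\mu(x,w)$ and $\sigma^2(x,w)$ be the conditional mean and variance of the potential outcome $Y(w)$. The Hahn bound for the average treatment effect (ATE) at propensity score $e(\cdot)$ is

$$
v_e=v_X+E\left[\frac{\sigma^2(X,1)}{e(X)}+\frac{\sigma^2(X,0)}{1-e(X)}\right],\qquad v_X=\operatorname{var}\big(\mu(X,1)-\mu(X,0)\big).
$$

Its minimum $v^*$ is reached at the Neyman allocation $e^*(x)=\sigma(x,1)/[\sigma(x,0)+\sigma(x,1)]$. Write $v_{\rm const}$ for its minimum over constant propensity scores.

Suppose there are two equally likely strata, with Neyman allocations $p$ and $1-p$. Before the experiment, prepare a long list. Each entry guesses the stratum of every unit and specifies an assignment with the Neyman rates in the guessed strata. After seeing the covariates, the designer carries out the first entry whose guess is correct. The list needs about $2^n$ entries, and there are about $2^n$ assignment vectors. So the realized assignment is just about enough to identify the entry, and with it every unit's weight. Our results confirm that $v^*$ is attainable here. If the means do not depend on the stratum and the two standard deviations are interchanged between strata, then $v_{\rm const}/v^*=2[p^2+(1-p)^2]$, which can be close to two.

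In general the assignments can carry only an approximation to the ideal weights. Let $H$ and $I$ denote entropy and mutual information. For a binary outcome, the bound is

$$
v_X+\inf\Big\{E[\omega^2\sigma^2(X,W)]:\ E[\omega W\mid X]=E[\omega(1-W)\mid X]=1,\ \ I(\omega;X\mid W,Y)\le H(W\mid X)\Big\}. \tag{1}
$$

The infimum is over conditional laws, given $X$, of a treatment $W$ and a weight $\omega$. The equalities make the weighted comparison unbiased, and with these alone the value is $v^*$. The inequality says that the covariate information in the weights, beyond what the analyst already sees, must fit into the randomness left in the assignment.

## 3 Setup and Information Bound

### 3.1 Sampling, Design and Released Data

The vectors $(X_i,\{Y_i(w)\}_{w\in\mathcal W})$, $i=1,\dots,n$, are iid. The covariate set $\mathcal X$ and treatment set $\mathcal W$ are finite, every covariate value has positive probability, and outcomes lie in $[0,1]$. We identify the population $P$ with the law of $X$ and the conditional laws $P_{x,w}$ of $Y(w)$ given $X=x$. These conditional laws are unrestricted. Write $Y_i=Y_i(W_i)$ and $X^{(n)}=(X_1,\dots,X_n)$, and let $\xi$ be an independent uniform random seed. Logarithms are natural.

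We also allow a message of $R\ge0$ nats per unit from the designer to the analyst. The leading case is $R=0$. Taking $R=\log K$ permits, for instance, the release of a stratum identifier with $K$ values. We assume $R+\log|\mathcal W|>0$, which is automatic with two or more treatments.

**Assumption 3.1.** For a deterministic pilot size $k_n=o(n)$:

- each $W_i$ is a function of $(X^{(n)},Y_1,\dots,Y_{\min(i-1,k_n)},\xi)$;
- the message $M$ is a function of $(X^{(n)},Y_1,\dots,Y_{k_n},\xi)$ with at most $e^{nR}$ values;
- the estimator is a function of the *released data* $(W^{(n)},Y^{(n)},M,\xi)$.

**Remark 3.1.** These are the designs of Armstrong (2022), with outcome feedback limited to a pilot. Such a pilot is enough to attain his bound. Some limit on feedback is needed for our question to have content. Otherwise the designer could compute an efficient estimate and spell out its digits in the last $O(\log n)$ assignments.

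### 3.2 Submodels and Labels

Let $\mathbb H$ be the Hilbert space of collections $s=(s_w)_{w\in\mathcal W}$ with $E[s_w(X,Y(w))\mid X]=0$ and finite norm $\|s\|^2=\sum_wE\,s_w(X,Y(w))^2$. Take a bounded $s\in\mathbb H$ and a function $s_X$ with $Es_X(X)=0$. The submodel $P_\theta$ multiplies the law of $X$ by $1+\theta s_X(x)$ and the law $P_{x,w}$ by $1+\theta s_w(x,y)$.

The assignment rule cancels from likelihood ratios (Armstrong, 2022, Section 3.2). With covariates observed, the likelihood ratio is $\prod_i[1+\theta s_X(X_i)][1+\theta s_{W_i}(X_i,Y_i)]$, and the score at zero is

$$
S=\sum_{i=1}^n\big[s_X(X_i)+s_{W_i}(X_i,Y_i)\big].
$$

The Fisher information in the released data is $\mathcal J_n=E\big[E[S\mid\text{released data}]^2\big]$.

We bound $\mathcal J_n$ using an object that involves only one unit. A *label* is a random element $U$ of a standard Borel space, drawn from a kernel $q(\cdot\mid X)$, together with a treatment $W=w(U)$. Given $(X,U)$, the outcome $Y$ has law $P_{X,W}$. Call the label *decodable* if

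$$
I(U;X)\le I(U;W,Y)+R. \tag{2}
$$

Since $U$ determines $W$ and is independent of $Y$ given $(X,W)$, the chain rule gives

$$
I(U;W,Y)-I(U;X)=H(W\mid X)-I(U;X\mid W,Y). \tag{3}
$$

A *pair* $(U,t)$ consists of a label and a square integrable function $t(U,Y)$. Its *cost* is

$$
c(U,t)=E\operatorname{var}\big(t(U,Y)\mid U,X\big).
$$

Define $J_X=Es_X(X)^2$ and

$$
J_R(s)=\sup\big\{2E[t(U,Y)s_W(X,Y)]-c(U,t):\ (U,t)\text{ a pair with }U\text{ decodable}\big\}.
$$

### 3.3 Fisher Information in the Released Data

**Theorem 3.1.** *Fix a submodel as above, and let $R_n=(nR+k_n\log|\mathcal W|)/(n-k_n)$.*

*(i) Every design satisfying Assumption 3.1 with $k_n<n$ has*
$$
\mathcal J_n\le nJ_X+k_n\|s\|^2+(n-k_n)J_{R_n}(s).
$$

*(ii) The supremum of $\limsup_n\mathcal J_n/n$ over such sequences of designs is $J_X+J_R(s)$.*

**Remark 3.2.** With one treatment and $R>0$, this is the problem of estimation from two correlated samples, one of which is compressed. Ahlswede and Burnashev (1990) characterize the optimal Fisher information there through a limit over block lengths. Zhang and Berger (1988) and Han and Amari (1998) describe achievable values in terms of one observation. We do not know of an earlier matching upper bound of the kind in Theorem 3.1.

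## 4 Efficiency Bound for the Average Treatment Effect

Let $\mathcal W=\{0,1\}$ and $\tau(P)=E[Y(1)-Y(0)]$. Call a pair *unbiased* if $U$ has finitely many values, $t$ is bounded, and

$$
\sum_{u:\,w(u)=w}q(u\mid x)\,t(u,y)=(2w-1)y\qquad\text{for all }x,y,w. \tag{4}
$$

This condition does not involve $P$. Define

$$
v(R)=v_X+\inf\{c(U,t):\ (U,t)\text{ unbiased},\ U\text{ decodable}\}. \tag{5}
$$

For a binary outcome one may take $t(u,y)=(2w(u)-1)\omega(u)y$. By (3), one may also replace $U$ with $(W,\omega)$. Thus $v(0)$ reduces to (1).

Let $\mathcal N_n(C)$ be the set of populations whose covariate law and conditional outcome laws have densities within $C/\sqrt n$ of one, relative to those of $P$.

**Theorem 4.1.** *For every sequence of designs and estimators $\hat\tau_n$ satisfying Assumption 3.1,*

$$
\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{P'\in\mathcal N_n(C)}nE_{P'}\big(\hat\tau_n-\tau(P')\big)^2\ \ge\ v(R). \tag{6}
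$$

Section 6 shows that this bound is attained. We next compare it with the two benchmarks of Section 2.

**Theorem 4.2.** *Suppose $\sigma(x,w)>0$ for all $x,w$.*

*(i) We have $v^*\le v(R)\le\frac43v^*$. If $e^*(\cdot)$ is not constant, then $v(R)<v_{\rm const}$.*

*(ii) We have $v(R)=v^*$ if*
$$
H\big(e^*(X)\mid W,Y\big)\le H(W\mid X)+R, \tag{7}
$$
*where the entropies are computed with $P(W=1\mid X)=e^*(X)$. If, for each $w$, the laws $\{P_{x,w}\}_{x\in\mathcal X}$ are mutually absolutely continuous, then (7) is also necessary.*

Condition (7) can be rewritten as $H(e^*(X))\le H(W)+I(e^*(X);Y\mid W)+R$. At $R=0$, it holds in the example of Section 2. It fails if $e^*(X)$ takes three equally likely values and $I(X;Y\mid W)<\log(3/2)$.

**Remark 4.1.** Armstrong observes that his least favorable submodel makes the two treatments equally informative. Here that property turns the efficiency loss into a distortion. Let $\omega^*(x,1)=1/e^*(x)$ and $\omega^*(x,0)=-1/(1-e^*(x))$. We show in the appendix that every unbiased pair, whatever its propensity score, satisfies

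$$
v_X+c(U,t)-v^*=E\operatorname{var}\big(t(U,Y)-\omega^*(X,W)Y\mid U,X\big). \tag{8}
$$

When heterogeneity is mild, this identity gives the loss explicitly. For a function $g$ on $\mathcal X$, Shannon's distortion-rate function is

$$
D_g(r)=\inf\{E(\hat g-g(X))^2:\ I(\hat g;X)\le r\},
$$

where $\hat g$ ranges over finitely valued random variables.

**Theorem 4.3.** *Consider populations indexed by $\epsilon\downarrow0$ with a fixed covariate law. Suppose the densities $dP_{x,w}/d\nu_w$ tend uniformly to one, where $\nu_0$ and $\nu_1$ are laws with the same positive variance. Suppose also that $e^*(x)=\frac12+\epsilon g(x)+o(\epsilon)$ with $g$ not constant. Then*

$$
\frac{v(R)-v^*}{v_{\rm const}-v^*}\ \longrightarrow\ \frac{D_g(\log2+R)}{\operatorname{var}g(X)}\ \le\ \frac{e^{-2R}}4 .
$$

In this regime, an analyst with no covariates can keep at least three quarters of the gain from the Neyman allocation, however many strata there are.

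## 5 Multiple Treatments and Other Parameters

Now let $\mathcal W$ be any finite set. Following Armstrong (2022, Section 5), consider

$$
\tau(P)=\sum_{w\in\mathcal W}E\,a(X,Y(w),w)
$$

for a known bounded function $a$. Put $\psi_X(x)=\sum_wE[a(x,Y(w),w)\mid X=x]-\tau(P)$ and $v_X=E\psi_X(X)^2$. Replace the right side of (4) by $a(x,y,w)$, and define $v(R)$ by (5).

**Theorem 5.1.** *With these definitions, $v(R)$ is finite, and (6) holds for every sequence of designs and estimators satisfying Assumption 3.1.*

The function $a$ may depend on the covariate. The result therefore covers the value of a given targeting policy, even though the analyst is not told which units the policy would treat.

## 6 Attaining the Bound

We work in the setting of Section 5. Lemma A.2 provides a countable family of unbiased pairs, called *candidates*, that does not depend on $P$. Each candidate comes with a finite quantization $\bar Y$ of the outcome. Its *margin* is $R+I(U;W,\bar Y)-I(U;X)$. At sample size $n$, use those of the first $\lfloor\log n\rfloor$ candidates for which the number of labels, the number of values of $\bar Y$ and $\sup|t|$ are all at most $\log n$.

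**Step 1.** Assign the first $\lceil\sqrt n\rceil$ units to the treatments in rotation. Estimate $P$ by their empirical covariate law and conditional outcome laws. Among candidates with estimated margin at least $1/\log n$, select one with the smallest estimated cost.

**Step 2.** Set aside the last $\lceil\log^2n\rceil$ units. Of the remaining $N$ units, let $N_x$ have covariate $x$. From a list fixed in advance, take the first label vector $(U_i)$ that gives label $u$ to $N_xq(u\mid x)$ of the units in stratum $x$, after rounding, for every $x$ and $u$. Assign $W_i=w(U_i)$, and send the message attached to that entry.

**Step 3.** Use the assignments of the units set aside to write down the selected candidate and the counts $N_x$. This takes $O(\log n)$ bits. If there is only one treatment, use the unspent part of the message instead.

**Step 4.** The analyst searches the list for the entry that fits the released data, obtains labels $\hat U_i$, and reports $\hat\tau_n=N^{-1}\sum_it(\hat U_i,Y_i)$.

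Lemma A.4 specifies the lists and the search. If Step 1 cannot be carried out, this is signaled in Step 3 and the analyst reports zero.

**Theorem 6.1.** *This procedure satisfies Assumption 3.1, and its estimator does not use $\xi$. For every $P$, every $C$ and every sequence $P_n\in\mathcal N_n(C)$,*

$$
nE_{P_n}\big(\hat\tau_n-\tau(P_n)\big)^2\to v(R),
$$

*and $\sqrt n(\hat\tau_n-\tau(P_n))$ converges in distribution under $P_n$ to a normal law with mean zero and variance $v(R)$.*

## 7 Implications and Limitations

When the analyst has the covariates, Armstrong's theorem says that dependence across assignments brings no first order gain. When the analyst lacks them, dependence does two jobs. It balances the sample, and it communicates weights. By (3), a nat of randomness in the assignment relaxes the constraint exactly as much as a nat of released covariate information. The same mechanism shows that deleting covariates from a data file need not conceal them, if the assignments were allowed to depend on them.

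The procedure in Section 6 establishes that the bound is sharp, but it is not a practical recommendation. Its lists are exponentially long, and it requires complete records in their original order. We have not studied computationally efficient versions or finite sample performance.

The exact bound is proved for finitely many covariate values, bounded outcomes and squared error loss. The constants $4/3$ and $1/4$ do not depend on the number of covariate values, but we do not prove the formula for continuous covariates.

## A Proofs

### A.1 Preliminary Lemmas

Write $\Delta(U)=R+I(U;W,Y)-I(U;X)$, so that decodability means $\Delta(U)\ge0$. The margin is the same quantity with $\bar Y$ in place of $Y$, and it is at most $\Delta(U)$.

Since $Es_W^2\le\|s\|^2$, each pair determines an element $b\in\mathbb H$ through

$$
\langle b,s\rangle=E[t(U,Y)s_W(X,Y)].
$$

For finitely many labels and bounded $t$, the function $b_w$ is the left side of (4), centered under $P_{x,w}$. An unbiased pair therefore has $b=\psi$, where $\psi_w$ is $a(x,y,w)$ centered in the same way.

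We use two constructions.

*Mixtures.* Choose one of two pairs by an independent coin flip, and include the flip in the label. Then $b$, $c$ and $I(U;X)$ are the corresponding averages. The information $I(U;W,Y)$ is at least its value conditional on the flip. So $\Delta$ is at least the average of its two values, and the same is true of the margin.

*The revealing label.* Let $\rho=(R+\log|\mathcal W|)/2>0$, and fix a rational $\alpha\in(0,1)$ with $\alpha\log|\mathcal X|\le\rho$. Draw $W$ uniformly, independently of $X$. Set $U=(X,W)$ with probability $\alpha$, and $U=W$ otherwise. The margin is at least $\rho$ for any quantization. Given a function $r(x,y,w)$, put $K=|\mathcal W|/\alpha$, and let $t=Kr$ on the labels $(x,w)$ and $t=0$ on the others. For this *revealing pair*, the left side of (4) equals $r$, the element $b$ is $r$ centered, and $c=K\|b\|^2$.

Call a pair *simple* if it has finitely many labels, a rational kernel, and a rational valued $t$ that depends on $y$ only through a dyadic quantization $\bar y$. There are countably many simple pairs.

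**Lemma A.1.** *Given a decodable pair with values $(b,c)$ and $\delta>0$, there is a simple pair with $\|b'-b\|\le\delta$, $c'\le c+\delta$ and margin at least $-\delta$.*

*Proof.* Take increasing finite partitions of the label space that determine $W$ and generate its $\sigma$-field. Let $U_j$ be the cell of $U$ in the $j$th partition, and let $\bar Y_j$ be the dyadic cell of $Y$ at level $j$. By martingale convergence, $t_j=E[t\mid U_j,\bar Y_j]\to t$ in $L^2$.

The law of $Y$ given $(U,X)$ depends only on $(W,X)$. Hence $(U_j,t_j)$ has the same $b$ and $c$ as $(U,t_j)$. For a fixed label, $b$ and $\sqrt c$ are 1-Lipschitz in $t\in L^2$, so both converge. Also $I(U_j;X)\le I(U;X)$ and $I(U_j;W,\bar Y_j)\uparrow I(U;W,Y)$, which is finite by (3).

Fix a large $j$. All three quantities are now continuous in the finitely many values of $q$ and $t_j$, which can be replaced by nearby rationals. ∎

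Given a simple pair $(U',t')$ and a rational $\eta\in(0,1)$, let $r$ be $a$ minus the left side of (4) for that pair. Mix $(U',t'/(1-\eta))$, with weight $1-\eta$, and the revealing pair for $r/\eta$, with weight $\eta$. The result is unbiased. These mixtures, with the quantization of the simple pair, are the *candidates* of Section 6.

**Lemma A.2.** *The number $v(R)-v_X$ is finite and equals the infimum of $c$ over candidates with positive margin. It also equals $\sup\{2\langle\psi,s\rangle-J_R(s)\}$, taken over bounded $s\in\mathbb H$.*

*Proof.* Let $F(b)$ be the infimum of $c$ over decodable pairs with the given $b$. Mixtures show that $F$ is convex, and revealing pairs show that $0\le F(b)\le K\|b\|^2$. Thus $F$ is continuous. By definition $J_R(s)=\sup_b\{2\langle b,s\rangle-F(b)\}$. The Fenchel–Moreau theorem gives

$$
F(\psi)=\sup_{s\in\mathbb H}\{2\langle\psi,s\rangle-J_R(s)\}.
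$$

The function $J_R$ is convex and lies between $0$ and $\|s\|^2$, so it too is continuous. The supremum may therefore be restricted to the dense set of bounded $s$.

Clearly $F(\psi)\le v(R)-v_X$, and the latter is at most the infimum over candidates with positive margin. To close the chain, take a decodable pair with $b=\psi$ and cost $c$. Apply Lemma A.1 and form the candidate with weight $\eta$. Its margin is at least $\eta\rho-\delta$, and its cost is at most

$$
\frac{c+\delta}{1-\eta}+\frac{K\delta^2}{\eta}.
$$

Let $\delta\to0$ and then $\eta\to0$. ∎

The next lemma uses the following fact. For a finitely valued $Z$, the entropy $H(Z\mid V)$ is the minimum of $E[-\log f(Z\mid V)]$ over conditional probability functions $f$. The integrand is nonnegative. So a change of measure with density in $[1-\eta,1+\eta]$ multiplies $H(Z\mid V)$ by a factor in the same interval.

**Lemma A.3.** *Let $J_{R'}^\theta$ denote $J_{R'}$ computed under $P_\theta$ at its score $s/(1+\theta s)$. Then $\limsup J_{R'}^\theta\le J_R(s)$ as $\theta\to0$ and $R'\to R$.*

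*Proof.* Take a label that is decodable at $(P_\theta,R')$, and use the same kernel under $P$. The two laws of $(X,U,Y)$ have density ratio $1+O(\theta)$, uniformly over labels. By (3),

$$
\Delta(U)=R+H(W\mid X)-H(X\mid W,Y)+H(X\mid U,Y).
$$

Hence $\Delta(U)\ge-o(1)$ at $(P,R)$, uniformly over these labels.

For a fixed label, $\sup_t\{2\langle b,s\rangle-c\}=Es_W^2-d^2$. Here $d$ is the $L^2$ distance from $s_W(X,Y)$ to the functions of the form $t(U,Y)+f(U,X)$. This space of functions is the same under both laws, and $d\le\sup|s|$. Changing the measure and the score therefore changes $Es_W^2-d^2$ by $O(\theta)$, again uniformly.

Finally, mix in the revealing label with $t=0$ and weight $o(1)$. This restores decodability and multiplies the objective by $1-o(1)$. ∎

**Lemma A.4.** *Let $n/2\le N\le n$. Fix a label and a quantization, each with at most $\log n$ values. There are deterministic maps, not depending on $P$,*

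$$
X^{(N)}\mapsto(U^{(N)},M),\qquad\big((N_x)_x,M,W^{(N)},\bar Y^{(N)}\big)\mapsto\hat U^{(N)},
$$

*where $W_i=w(U_i)$ and $M$ has at most $e^{NR}$ values, with the following properties.*

*(a) The number of units with $(X_i,U_i)=(x,u)$ is a function $N_{xu}$ of the counts, and $|N_{xu}-N_xq(u\mid x)|\le1$.*

*(b) For $n$ above a threshold depending only on $|\mathcal X|$ and $|\mathcal W|$, we have $P(\hat U^{(N)}\ne U^{(N)})\le n^{-2}$ under every $P$ for which the margin is at least $1/(2\log n)$.*

*Proof.* Write $Z_i=(W_i,\bar Y_i)$. The *type* of a sequence is its empirical distribution, and $\hat I$ denotes the mutual information of a joint type. We use the standard counting estimates for types (Csiszár and Körner, 2011, Chapter 2). On alphabets $\mathcal U$ and $\mathcal Z$ there are at most $(N+1)^{|\mathcal U||\mathcal Z|}$ joint types. Suppose $V$ is uniform among sequences of a given type and $z$ is fixed. Then each joint type with the correct marginals has probability within a factor $(N+1)^{|\mathcal U||\mathcal Z|}$ of $e^{-N\hat I}$. In our application these factors are $e^{O(\log^3n)}$.

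For each vector of counts, fix rounded quotas $N_{xu}$, and let $I_0$ be the mutual information of the table $N_{xu}/N$. Draw a list of $L=\lceil e^{NI_0+\sqrt N}\rceil$ independent entries. Entry $l$ consists of a label vector $V_l$, uniform among those with totals $\sum_xN_{xu}$, and an independent message, uniform on $\lfloor e^{NR}\rfloor$ values.

The designer accepts the first entry that meets the quotas. If none does, the designer uses a fixed vector meeting the quotas and a fixed message. The analyst takes the first entry that has message $M$ and satisfies

$$
\hat I(V_l;Z^{(N)})\ge I_0-R+2/\sqrt N. \tag{9}
$$

If there is no such entry, the analyst takes an arbitrary fixed label vector.

Fix the array $(X_i,\bar Y_i(w))_{i,w}$. The probability that no entry meets the quotas is at most $\exp(-e^{\sqrt N-O(\log^3n)})$. If entry $l$ is not accepted, then $(M,Z^{(N)})$ is the same as it would be with that entry deleted from the list. The latter is independent of entry $l$. So the probability that some unaccepted entry passes the analyst's test is at most

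$$
\frac{L}{\lfloor e^{NR}\rfloor}\,e^{-NI_0+NR-2\sqrt N+O(\log^3n)}=e^{-\sqrt N+O(\log^3n)}.
$$

Under any $P$, the array is uniform given its type. The logarithm of the number of its types is bounded by a power of $\log n$. Sum the conditional probabilities of the two failures over all these types. The sum has expectation at most $e^{-\sqrt N/2}$ for large $n$. Fix lists for which it is this small. They work for every $P$.

It remains to check that the accepted entry satisfies (9). Apply Hoeffding's inequality to the covariate counts, and then to the outcomes conditionally on the covariates. Except with probability $o(n^{-2})$, the types of $(X,U)$ and $(U,Z)$ are within $n^{-1/3}$ of their population laws in every cell. There are $O(\log^2n)$ cells, so both mutual informations are within $n^{-1/4}$ of their population values. The assumed margin then gives (9). ∎

### A.2 Proof of Theorem 3.1

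*Part (i).* Let $A$ consist of $\xi$ and the covariates and potential outcomes of the pilot units. Number the other units $1,\dots,N$, where $N=n-k_n$. They are independent of $A$. Let $G$ consist of $A$, the message and all $n$ assignments. Then $G$ is a function of $(A,X^{(N)})$. Given $(A,X^{(N)})$, the outcomes $Y_1,\dots,Y_N$ are independent with laws $P_{X_i,W_i}$.

Define

$$
U_i=(G,\ Y_{<i},\ X_{>i}).
$$

This determines $W_i$, and $Y_i$ has law $P_{X_i,W_i}$ given $(U_i,X_i)$. For an independent uniform index $\iota$, it follows that $U=(\iota,U_\iota)$ is a label for $(X,W,Y)=(X_\iota,W_\iota,Y_\iota)$.

We first show that $U$ is decodable at rate $R_n$. Since the $X_i$ are iid, the chain rule gives

$$
N\,I(U;X)=\sum_iI(U_i;X_i)=I(G;X^{(N)})+\sum_iI(Y_{<i};X_i\mid G,X_{>i}).
$$

The first term on the right is at most the entropy of the assignments and the message. That entropy is at most $\sum_{i\le N}H(W_i)+NR_n$. For the second term, we use the Csiszár sum identity:

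$$
\sum_iI(Y_{<i};X_i\mid G,X_{>i})=\sum_{j<i}I(Y_j;X_i\mid G,Y_{<j},X_{>i})=\sum_jI(Y_j;X_{>j}\mid G,Y_{<j}).
$$

Both equalities follow from the chain rule. Since $G$ determines $W_j$, the $j$th term of the last sum is at most $I(U_j;Y_j\mid W_j)$. Therefore

$$
I(U;X)\le R_n+\frac1N\sum_iI(U_i;W_i,Y_i)\le R_n+I(U;W,Y).
$$

Next let $T=E[S\mid\text{released data}]$, which is a bounded function of $(G,Y^{(N)})$. Put $\mathcal F_i=\sigma(A,X^{(N)},Y_1,\dots,Y_i)$. Conditional independence gives

$$
E[T\mid\mathcal F_i]=\int T(G,Y_{<i},Y_i,y_{>i})\prod_{j>i}P_{X_j,W_j}(dy_j).
$$

The right side is a function $t_i(U_i,Y_i)$. The martingale increments of $T$ are thus

$$
D_i=t_i(U_i,Y_i)-E[t_i(U_i,Y_i)\mid U_i,X_i].
$$

Write $S=S_0+\sum_{i\le N}s_{W_i}(X_i,Y_i)$. The term $S_0$ collects all covariate scores and the pilot outcome scores. It is $\mathcal F_0$-measurable, and $ES_0^2\le nJ_X+k_n\|s\|^2$. The other terms are martingale differences for $(\mathcal F_i)$. With $T_0=E[T\mid\mathcal F_0]$, orthogonality yields

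$$
\mathcal J_n=2E[TS]-ET^2=\big(2E[T_0S_0]-ET_0^2\big)+\sum_{i\le N}\big(2E[D_is_{W_i}(X_i,Y_i)]-ED_i^2\big).
$$

The first bracket is at most $ES_0^2$. For $t(U,Y)=t_\iota(U_\iota,Y)$, the sum equals $N\{2E[t\,s_W]-c(U,t)\}$. This is at most $NJ_{R_n}(s)$.

*Part (ii).* The upper bound follows from part (i) and Lemma A.3. For the converse, fix $\delta>0$. Apply Lemma A.1 and mix in a small weight on the revealing label with $t=0$. This gives a pair with finitely many labels, bounded $t$, positive margin, and $2\langle b,s\rangle-c\ge J_R(s)-\delta$.

Run Steps 2 and 3 of Section 6 with this pair and no pilot. Consider

$$
T^\circ=\sum_{i\le N}\Big[s_X(X_i)+t(U_i,Y_i)-\int t(U_i,y)P_{X_i,W_i}(dy)\Big].
$$

By Lemma A.4(a), this is a function of the counts, labels and outcomes. Substituting $\hat U_i$ for $U_i$ in that function gives a statistic $T$ of the released data. It equals $T^\circ$ except with probability at most $n^{-2}$. Since $T$, $T^\circ$ and $S$ are $O(n)$,

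$$
\mathcal J_n\ge2E[TS]-ET^2=N\big[J_X+2\langle b,s\rangle-c\big]+O(1).
$$

Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. ∎

### A.3 Proof of Theorems 4.1 and 5.1

Theorem 4.1 is the case $a(x,y,w)=(2w-1)y$, and finiteness is part of Lemma A.2. We may assume $\hat\tau_n$ is bounded, since clipping it to an interval containing all values of $\tau$ cannot increase its risk.

Take the submodel with $s_X=\psi_X$ and any bounded $s\in\mathbb H$. Then $J_X=v_X$. The function $\tau_\theta=\tau(P_\theta)$ is a polynomial whose derivative at zero is $\dot\tau_0=v_X+\langle\psi,s\rangle$.

We use the van Trees argument (Gill and Levit, 1995). Let $\lambda$ be the density proportional to $\cos^2(\pi\sqrt n\,\theta/2h)$ on $|\theta|\le h/\sqrt n$. Its Fisher information is $n\pi^2/h^2$. With $S_\theta$ the score at $\theta$, integration by parts gives

$$
\int E_\theta\big[(\hat\tau_n-\tau_\theta)(S_\theta+\lambda'/\lambda)\big]\lambda\,d\theta=\int\dot\tau_\theta\,\lambda\,d\theta .
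$$

Replace $S_\theta$ by its conditional expectation given the released data, and apply Cauchy–Schwarz:

$$
\int E_\theta(\hat\tau_n-\tau_\theta)^2\lambda\,d\theta\ \ge\ \frac{\big(\int\dot\tau_\theta\,\lambda\,d\theta\big)^2}{\int\mathcal J_n(\theta)\lambda\,d\theta+n\pi^2/h^2}.
$$

Theorem 3.1(i), applied at $P_\theta$, and Lemma A.3 show that $\mathcal J_n(\theta)/n\le v_X+J_R(s)+o(1)$ uniformly on the support of $\lambda$. For a suitable $C$, these $P_\theta$ all lie in $\mathcal N_n(C)$. Using $z^2/d\ge2z-d$ for $d>0$, we find that the left side of (6) is at least

$$
v_X+2\langle\psi,s\rangle-J_R(s)-\pi^2/h^2.
$$

Let $h\to\infty$, take the supremum over $s$, and apply Lemma A.2. ∎

### A.4 Proof of Theorem 4.2

Write $\sigma_+(x)=\sigma(x,0)+\sigma(x,1)$, so that $v^*=v_X+E\sigma_+(X)^2$. Let $s_w^*(x,y)=\omega^*(x,w)(y-\mu(x,w))$. Its conditional variance is $\sigma_+(x)^2$ for both treatments. Hence $E(s_W^*)^2=E\sigma_+^2$ for every label. An unbiased pair has $E[t\,s_W^*]=\langle\psi,s^*\rangle=E\sigma_+^2$. The right side of (8) is therefore $c-2E\sigma_+^2+E\sigma_+^2$. This proves (8), and with it $v(R)\ge v^*$.

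Let $\hat e$ be a random variable with finitely many values in $(0,1)$, jointly distributed with $X$. Draw $W$ with $P(W=1\mid\hat e,X)=\hat e$, and set

$$
U=(\hat e,W),\qquad t(U,y)=\Big(\frac W{\hat e}-\frac{1-W}{1-\hat e}\Big)y.
$$

This pair is unbiased. It is decodable whenever $I(\hat e;X)\le H(W)+R$. Direct calculation gives

$$
v_X+c-v^*=E\left[\sigma_+(X)^2\,\frac{(\hat e-e^*(X))^2}{\hat e(1-\hat e)}\right]. \tag{10}
$$

*Part (i).* Take $\hat e=3/4$ when $e^*(X)\ge1/2$, and $\hat e=1/4$ otherwise. Then $W$ is the indicator of $\{\hat e=3/4\}$, flipped independently with probability $1/4$. So $H(W)\ge H(\hat e)=I(\hat e;X)$, and the label is decodable. The fraction in (10) is at most $1/3$, which gives $v(R)\le\frac43v^*$.

The best constant $\hat e$ has variance $v_{\rm const}$ and $\Delta>0$. Mix it with a small weight on the pair with $\hat e=e^*(X)$, whose variance is $v^*$. The mixture is unbiased and decodable. If $e^*$ is not constant, then $v^*<v_{\rm const}$ by (10), so the mixture has variance below $v_{\rm const}$.

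*Part (ii).* By (3), the label with $\hat e=e^*(X)$ is decodable exactly when (7) holds. This proves sufficiency.

For necessity, let $\nu_w$ be the minimum of the measures $P_{x,w}$ over $x$, normalized to have mass one. By mutual absolute continuity it is equivalent to each $P_{x,w}$, so it has positive variance. Moreover $P_{x,w}\ge\delta\nu_w$ for some $\delta>0$ and all $x,w$.

Let $\hat\omega(u)$ be the slope in the linear regression of $t(u,y)$ on $y$ under $\nu_{w(u)}$. Variances under $P_{x,w}$ are at least $\delta$ times those under $\nu_w$. Thus (8) implies

$$
v_X+c-v^*\ \ge\ \delta\,\min_w\operatorname{var}_{\nu_w}(y)\ E\big(\hat\omega(U)-\omega^*(X,W)\big)^2. \tag{11}
$$

Suppose $v(R)=v^*$, and take a sequence of decodable unbiased pairs for which the left side of (11) tends to zero. The variable $\omega^*(X,W)$ has finitely many values and determines $e^*(X)$. Rounding $\hat\omega(U)$ to the nearest of these values recovers $e^*(X)$ with probability tending to one. By Fano's inequality, $H(e^*(X)\mid U)\to0$.

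Taking regression slopes in (4) gives $E[W\hat\omega(U)\mid X]=1$. Together with (11), this shows that $P(W=1\mid X=x)\to e^*(x)$ for each $x$. The law of $(X,W,Y)$ therefore has density tending uniformly to one, relative to its law under the Neyman allocation. Finally, (2) and (3) give

$$
H(W\mid X)+R\ \ge\ I(U;X\mid W,Y)\ \ge\ H(e^*(X)\mid W,Y)-H(e^*(X)\mid U).
$$

Passing to the limit, using the fact stated before Lemma A.3, proves (7). ∎

### A.5 Proof of Theorem 4.3

Let $\sigma^2$ be the common variance of $\nu_0$ and $\nu_1$, and put $r=\log2+R$. The function $D_g$ is finite and convex, so it is continuous at $r$. Minimizing (10) over constants gives

$$
v_{\rm const}-v^*=16\sigma^2\epsilon^2\,[\operatorname{var}g(X)+o(1)].
$$

For the upper bound, take a finitely valued $\hat g$ with $I(\hat g;X)<r$, and set $\hat e=\frac12+\epsilon\hat g$. Since $H(W)\to\log2$, the associated label is eventually decodable. By (10), $v(R)-v^*\le16\sigma^2\epsilon^2[E(\hat g-g(X))^2+o(1)]$. The infimum of $E(\hat g-g(X))^2$ over these $\hat g$ is $D_g(r)$.

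For the lower bound, (11) holds with the present $\nu_w$ and $\delta=1-o(1)$. Also

$$
\omega^*(x,w)=2(2w-1)-4\epsilon g(x)+o(\epsilon).
$$

Given a decodable unbiased pair, define $\hat g$ by $\hat\omega(U)=2(2W-1)-4\epsilon\hat g$. Uniformly over such pairs,

$$
I(\hat g;X)\le I(U;X)\le H(W)+I(X;Y\mid W)+R\le r+o(1).
$$

The triangle inequality in $L^2$ and (11) now give $v(R)-v^*\ge16\sigma^2\epsilon^2[D_g(r)-o(1)]$. This proves the limit.

The remaining inequality is Shannon's bound $D_g(r)\le e^{-2r}\operatorname{var}g(X)$. To obtain it, add independent normal noise of variance $\operatorname{var}g(X)/(e^{2r}-1)$ to $g(X)$. The result has mutual information at most $r$ with $X$. The best linear predictor of $g(X)$ from it has the stated error, and can be quantized arbitrarily finely. ∎

### A.6 Proof of Theorem 6.1

Assumption 3.1 holds by construction. Work under $P_n\in\mathcal N_n(C)$.

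By Hoeffding's inequality, the following holds except with probability $O(n^{-2})$. Every covariate-treatment cell of the pilot has size of order $\sqrt n$. The pilot covariate frequencies, and the cell averages of $t(u,\cdot)$, $t(u,\cdot)^2$ and the quantization indicators for every candidate in use, are within $n^{-1/4}\log^4n$ of their expectations. On this event, for large $n$, all estimated costs and margins are within $n^{-1/5}$ of their values under both $P_n$ and $P$.

On the same event, any fixed candidate with positive margin under $P$ is eventually eligible in Step 1. By Lemma A.2, the selected cost is at most $v(R)-v_X+o(1)$. The selected candidate has margin at least $1/(2\log n)$ under both laws. It is therefore decodable under $P$, and its cost under $P$ is at least $v(R)-v_X$. Thus its cost under $P_n$ tends to $v(R)-v_X$, uniformly on this event.

The selection is independent of the $N$ units in Step 2. By Lemma A.4(b), $\hat\tau_n$ equals $\tau_n^\circ=N^{-1}\sum_it(U_i,Y_i)$ except with probability $O(n^{-2})$. Both are bounded by $\log n$, so the exceptional events contribute $o(1/n)$ to the mean squared error.

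Condition on the pilot and the covariates. The summands of $\tau_n^\circ$ are then independent. By unbiasedness and Lemma A.4(a), the conditional mean of $\tau_n^\circ$ is

$$
\frac1N\sum_i\sum_wE_{P_n}[a(X_i,Y_i(w),w)\mid X_i]+O(\log^2n/n).
$$

Its leading term is an average of bounded iid variables with mean $\tau(P_n)$ and variance tending to $v_X$. The conditional variance of $\sqrt N\tau_n^\circ$ is

$$
\sum_{x,u}\frac{N_{xu}}N\operatorname{var}_{P_n}\big(t(u,Y(w(u)))\mid X=x\big).
$$

This differs from the selected cost by $o(1)$ in $L^1$. Since $N/n\to1$, the scaled mean squared error tends to $v(R)$.

Finally, the centered summands of $\sqrt N\tau_n^\circ$ are bounded by $2\log n/\sqrt N$. Apply the Lindeberg theorem to them conditionally, and then to the iid average in the conditional mean. The two limiting characteristic functions multiply, which gives the normal limit with variance $v(R)$. ∎
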